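# A Short Proof of the Dow–Werlang Strong Law for Non-additive Probabilities

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Dow and Werlang (1993) consider repeated draws of a bounded random variable, independent in the sense of Gilboa and Schmeidler, under a non-additive probability whose core is a convex set of countably additive probabilities. They show that the sample averages accumulate, with probability one, between the lower and the upper expected value, and that no smaller set has this property. We give a self-contained proof of both statements. It consists of a variance bound and a finite telescoping sum of cubes, and it quotes no additive law of large numbers. It also dispenses with their assumption that the product probability is convex. Without that assumption, we show that the probability-one statement can fail for the weaker independence of Hendon, Jacobsen, Sloth and Tranæs.

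## 1. Introduction

Suppose that one ball is taken from each of a long row of urns, and that all we know about any urn is that between one third and two thirds of its balls are red. This is ambiguity of the kind described by Ellsberg (1961). The observed frequency of red need not converge, because the urns may differ. We should still expect it to approach the interval $[1/3,2/3]$.

The main result of Dow and Werlang (1993), their Theorem 4, makes this precise for bounded random variables and the independence of Gilboa and Schmeidler (1989). Related laws, under various notions of independence, are due to Walley and Fine (1982), Marinacci (1999), Epstein and Schneider (2003), Maccheroni and Marinacci (2005), de Cooman and Miranda (2008), and Chen, Wu and Li (2013).

The original proof is brief because it quotes two theorems: a strong law for martingale differences from Feller (1966), and the strong law for iid variables. The short proofs of the iid law by Curien (2022) and Diskin and Kireeva (2026) do not directly replace the first, since the urns may differ. The simplest replacements we know are:

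- the fourth-moment computation of Cantelli (1917);
- an exponential bound such as that of Hoeffding (1963);
- the method of Rajchman (1932), which proves convergence along a subsequence and then fills the gaps. Kozlov (2026) uses a method of this type for sublinear expectations.

Each of these needs something beyond the variance bound of the weak law, either a higher moment or a subsequence, and then a Borel–Cantelli argument.

Our proof uses only the variance bound and the fact that averages move slowly. The distance from the $i$-th average to the interval has mean square at most $1/i$, and it changes by at most $1/(i+1)$ at the next draw. So the expected size of a fall in its *cube* is at most $3/(i(i+1))$, and these numbers telescope. The theorem follows from this one finite sum (Lemma 1 and Theorem 1). Compared with the original proof, this removes both quoted theorems. Compared with the three classical arguments, which are also short, the saving is in the tools required rather than in the number of lines.

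The ingredients have precedents. Fang, Peng, Shao and Song (2019) bound the mean square distance from the average to the interval. Davenport, Erdős and LeVeque (1963) and Lyons (1988) deduce almost sure convergence of bounded averages from mean square bounds, by means of subsequences. Taking cubes is a discrete form of the device by which Tao (1997) shows that a square integrable function with bounded derivative tends to zero; see also Farkas and Wegner (2016). Neri (2024) obtains tail bounds of the same order as ours for pairwise independent variables. We have not seen the cube used in place of the subsequence, and that step is the contribution of this note.

The same lemma gives Theorems 3 and 5 of Dow and Werlang (our Theorems 2(i) and 3). They also ask whether their main theorem extends to the independence of Hendon, Jacobsen, Sloth and Tranæs (1993). If the product is not required to be convex, the answer is no (Theorem 2(ii)). We do not treat their results on exchangeability or updating.

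## 2. Strong Laws of Large Numbers under Knightian Uncertainty

Let $(\Omega,\mathcal A)$ be a measurable space. By an *additive* probability we mean a countably additive one, as the original proof also requires. Let $Q$ be a non-additive probability on $\Omega$ whose core $C$ is a nonempty convex set of additive probabilities, with

$$Q(E)=\min_{p\in C}p(E),\qquad E_Q[Y]=\min_{p\in C}E_p[Y]$$

for every event $E$ and every bounded random variable $Y$.

Fix a bounded random variable $X$ on $\Omega$. On $\Omega^\infty$, with the product $\sigma$-algebra, put $X_i(\omega)=X(\omega_i)$ and $S_k=(X_1+\dots+X_k)/k$. Let $L$ be the set of accumulation points of the sequence $\{S_k\}$. Write $a=E_Q[X]$ and $b=-E_Q[-X]$. These are the minimum and the maximum of $E_p[X]$ over the convex set $C$, so

$$\{E_p[X]:p\in C\}=[a,b]. \tag{1}$$

An increasing affine change of $X$ affects $S_k$, $L$, $a$ and $b$ in the same way, so we may assume that $0\le X\le1$. We abbreviate $p\otimes p\otimes\cdots$ to $p^\infty$.

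**Definition** (Gilboa and Schmeidler (1989)) Let $\Pi$ be the set of products $p_1\otimes p_2\otimes\cdots$ with every $p_i\in C$. The *GS product* $P=Q\otimes Q\otimes\cdots$ is the lower envelope of the closed convex hull of $\Pi$.

The closure is taken event by event; the weak topology is dealt with after Theorem 1. An inequality $q(E)\ge t$ is preserved by mixtures and by eventwise limits, so

$$P(E)=\inf_{q\in\Pi}q(E). \tag{2}$$

**Definition** (Hendon, Jacobsen, Sloth and Tranæs (1993)) The *HJST product* $P'$ is the lower envelope of the set of additive probabilities $q$ on $\Omega^\infty$ such that

$$q(E_1\times\dots\times E_n\times\Omega\times\cdots)\ge Q(E_1)\cdots Q(E_n)$$

for all $n$ and all events $E_1,\dots,E_n$. This set, the core of $P'$, contains $\Pi$.

All the work is in the following lemma.

**Lemma 1** Let $X_1,X_2,\dots$ take values in $[0,1]$ and be pairwise uncorrelated under an additive probability $q$. Let $J$ be a closed interval, possibly a single point, that contains every $E_q[X_i]$. Let $D_i$ be the distance from $S_i$ to $J$. Then, for all $k\le n$,

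$$E_q\Big[\max_{k\le j\le n}D_j^3\Big]\le\frac3k, \tag{3}$$

and $D_j\to0$ with $q$-probability one.

**Proof.** Since $E_q[S_i]\in J$, we have $D_i\le|S_i-E_q[S_i]|\le1$, and hence

$$E_q[D_i^2]\le \operatorname{Var}_q(S_i)\le 1/i .$$

Since $S_{i+1}-S_i=(X_{i+1}-S_i)/(i+1)$, we have $D_i-D_{i+1}\le1/(i+1)$. By convexity of the cube on $[0,\infty)$,

$$D_i^3-D_{i+1}^3\le 3D_i^2\,(D_i-D_{i+1})\le\frac{3D_i^2}{i+1}.$$

Adding these inequalities for $j\le i<n$, and using $D_n^3\le D_n^2$, we get

$$\max_{k\le j\le n}D_j^3\le D_n^2+\sum_{i=k}^{n-1}\frac{3D_i^2}{i+1}.$$

The expected value of the right side is at most

$$\frac1n+\sum_{i=k}^{n-1}\frac{3}{i(i+1)}=\frac1n+\frac3k-\frac3n\le\frac3k,$$

which proves (3). Letting $n\to\infty$, monotone convergence gives $E_q[\limsup_j D_j^3]\le E_q[\sup_{j\ge k}D_j^3]\le3/k$ for every $k$. Thus $\limsup_j D_j=0$ with $q$-probability one.

QED.

We can now prove Theorem 4 of Dow and Werlang.

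**Theorem 1 (Strong Law of Large Numbers, GS Independence)** Let $Q$ and the bounded variable $X$ be as above, and let $P=Q\otimes Q\otimes\cdots$. Then:

(i) $P(L\subseteq[a,b])=1$;

(ii) if $T$ is a proper subset of $[a,b]$, then $\{L\subseteq T\}$ is contained in an event of $P$-probability zero.

[The wording of (ii) allows $T$ to be arbitrary. Whenever $\{L\subseteq T\}$ is measurable, it says that $P(L\subseteq T)=0$.]

**Proof.** Under any $q\in\Pi$ the $X_i$ are independent, with means in $[a,b]$. Lemma 1 with $J=[a,b]$ gives $q(L\subseteq[a,b])=1$, and (i) follows from (2).

For (ii), take $c\in[a,b]\setminus T$. By (1) there is $p\in C$ with $E_p[X]=c$. Lemma 1 with $J=\{c\}$ gives $P(S_k\not\to c)\le p^\infty(S_k\not\to c)=0$. The event $\{S_k\not\to c\}$ contains $\{L\subseteq T\}$.

QED.

For finite $\Omega$, Dow and Werlang also use the weak topology on the core. Theorem 1 remains true if the convex hull of $\Pi$ is closed in that topology. Indeed, with $J=[a,b]$, the integrand in (3) depends on finitely many coordinates and is therefore continuous. So (3) passes from $\Pi$ to all mixtures and weak limits. The last step of Lemma 1 uses only (3) and countable additivity, which gives (i). The proof of (ii) is unchanged.

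The original statement assumes that $P$ is convex, that is, $P(A\cup B)+P(A\cap B)\ge P(A)+P(B)$ for all events $A$ and $B$. We have not used this, and it fails even for the urns of the introduction. These correspond to

$$\Omega=\{0,1\},\qquad X(\omega)=\omega,\qquad Q(\{0\})=Q(\{1\})=1/3, \tag{4}$$

for which $Q$ is convex and $[a,b]=[1/3,2/3]$. With $A=\{\omega_1=\omega_2\}$ and $B=\{\omega_1=1\}$, one finds $P(A\cup B)+P(A\cap B)=5/9+1/9$, while $P(A)+P(B)=4/9+3/9$.

We turn to the second notion of independence, again with no convexity requirement on the product.

**Theorem 2 (Strong Law of Large Numbers, HJST Independence)** Let $Q$ and $X$ be as above, and let $P'$ be the HJST product. Then:

(i) $P'(L\not\subseteq[a,b])=0$;

(ii) in the case (4), also $P'(L\subseteq[a,b])=0$.

[Part (i) is Theorem 3 of Dow and Werlang. Part (ii) shows that Theorem 1(i) does not extend to $P'$.]

**Proof.** For any $p\in C$, the probability $p^\infty$ is in the core of $P'$, and Lemma 1 gives $p^\infty(L\not\subseteq[a,b])=0$. This proves (i).

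For (ii), let $u(\{1\})=1/4$, $v(\{1\})=3/4$ and $q=(u^\infty+v^\infty)/2$. A nonempty rectangle $R$ fixes some number $m$ of coordinates and leaves the rest free, so membership in the core requires $q(R)\ge3^{-m}$. By the inequality between the arithmetic and geometric means,

$$q(R)\ge\sqrt{u^\infty(R)\,v^\infty(R)}=(3/16)^{m/2}\ge 3^{-m}.$$

Hence $q$ is in the core of $P'$. By Lemma 1, $S_k\to1/4$ almost surely under $u^\infty$, and $S_k\to3/4$ almost surely under $v^\infty$. Both limits lie outside $[1/3,2/3]$, so $q(L\subseteq[a,b])=0$.

QED.

Finally, suppose that all the balls are drawn, with replacement, from one urn of unknown composition. This is the setting of Theorem 5 of Dow and Werlang.

**Theorem 3 (Strong Law of Large Numbers, a Single Unknown Distribution)** Let $Q$ and $X$ be as above. Put $P''(E)=\inf_{p\in C}p^\infty(E)$ and $\Omega_p=\{S_k\to E_p[X]\}$. Then:

(i) $P''(\bigcup_{p\in C}\Omega_p)=1$, so that $S_k$ converges to a point of $[a,b]$ with $P''$-probability one, and $P''(L\not\subseteq[a,b])=0$;

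(ii) if $T$ is a proper subset of $[a,b]$, then $\{L\subseteq T\}$ is contained in an event of $P''$-probability zero.

**Proof.** By (1), the union is the set on which $S_k$ converges to a point of $[a,b]$, so it is measurable. Lemma 1 with $J=\{E_p[X]\}$ gives $p^\infty(\Omega_p)=1$ for each $p\in C$, which proves (i). The proof of Theorem 1(ii) used only a probability of the form $p^\infty$, so it also proves (ii).

QED.

Independence entered the proof of Theorem 1 only through the variance bound. The theorem therefore remains true if we add to $\Pi$ all additive probabilities that have marginals in $C$ and make the $X_i$ pairwise uncorrelated. Theorem 2 shows that lower bounds on rectangles are not enough. It would be interesting to characterize the pairs $(Q,X)$ for which the HJST product nevertheless satisfies Theorem 1(i).
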